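# Geometric Divergence of Greedy Iterative Geodesic Ascent under Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy iterative geodesic ascent (GIGA) builds a Bayesian coreset whose relative error never exceeds 1 and decays geometrically. But these guarantees assume exact inner products, while in practice GIGA is run on a $J$-dimensional random projection of the $N$ log-likelihoods. This work determines how large $J$ must be. We construct datasets on which the projected error decays geometrically while the true error *grows* geometrically, reaching order $N^{(1/4-o(1))M/J}$ after $M$ iterations. For $M=o(J)$ the exponent is optimal within a factor of 4, so bounded relative error survives exactly when $J=\Omega(M\log N)$. The cause is optimal scaling itself: capping the scale factor preserves GIGA's convergence rates and reduces the worst-case error to $O(1+\sqrt{M\log N/J})$. Finally, we prove that no algorithm with GIGA's guarantee improves on this square root.

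## 1. Introduction

A Bayesian coreset (Huggins et al., 2016) replaces the log-likelihood of $N$ observations by a weighted sum of $M\ll N$ terms. Campbell & Broderick (2019) construct one by applying Frank–Wolfe (FW) to the log-likelihoods, viewed as vectors in a Hilbert space. FW fixes the total weight of the coreset, and its relative error can be arbitrarily large as a result. GIGA (Campbell & Broderick, 2018) removes this constraint and rescales the coreset optimally at each iteration. Its relative error is at most 1 on every dataset and decays geometrically.

The required inner products are rarely available in closed form, so both algorithms are run on random projections. For FW this is justified by a bound in terms of the total weight, with a projection dimension that is logarithmic in $N$ and independent of $M$. But GIGA has no control on its total weight. Its guarantees apply to the projected vectors, and say nothing about the log-likelihood that is passed to the inference algorithm.

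In this work, we show that the missing guarantee is false. There are datasets, fixed before the projection is drawn, on which GIGA's true error increases geometrically for as long as its projected error decreases (Theorem 3.1). This happens even when the projection preserves all pairwise inner products and FW succeeds. The example identifies $M\log N$ as the projection dimension that GIGA needs (Corollary 3.2). We then show that capping the scale factor replaces exponential growth by square-root growth (Theorem 4.1), and that this is optimal among all algorithms with GIGA's guarantee (Theorem 4.2). The paper ends by realizing both lower bounds in Gaussian mean inference.

## 2. Projected Bayesian Coresets

### 2.1 Background

Let $\mathcal L_1,\dots,\mathcal L_N$ be nonzero vectors in a Euclidean space, with nonzero sum $\mathcal L$. Write $\ell_n$ and $\ell$ for their normalizations, $\sigma=\sum_n\|\mathcal L_n\|$, and $\mathcal L(w)=\sum_nw_n\mathcal L_n$. Define

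$$E(w)=\frac{\|\mathcal L(w)-\mathcal L\|}{\|\mathcal L\|},\qquad \tau^{-1}=\min\Big\{\|b\|_1:\ b\ge0,\ \ell=\sum_nb_n\ell_n\Big\}.$$

Campbell & Broderick (2018, §3.5) prove that $\tau\ge\|\mathcal L\|/\sigma$, and that the output $w_M$ of GIGA satisfies

$$E(w_M)\le\min\Big\{1,\frac1{\tau\sqrt M}\Big\},\qquad \limsup_{M\to\infty}E(w_M)^{1/M}\le\sqrt{1-\epsilon^2}.\tag{1}$$

Here $\epsilon>0$ depends on the data. By their Lemma 3.6, the best geodesic alignment available at a nonnegative combination of the data is at least $\epsilon-o(1)$ as its direction approaches $\ell$.

We use the following form of the algorithm. Let $x_t$ be the optimally scaled approximation after $t$ iterations, with $x_0=0$. Write the residual as $\rho_tu_t$, where $\|u_t\|=1$, and note that $u_t\perp x_t$. For a data vector $v$, let $v^\perp$ be its component orthogonal to both $x_t$ and $u_t$. GIGA selects the vector with the largest *score*

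$$\tan\omega=\langle v,u_t\rangle/\|v^\perp\|,$$

since $\sin\omega$ is its geodesic alignment. The constraint in the line search is inactive (their Lemma 3.4), so $x_{t+1}=\alpha_tx_t+\beta_tv$ is the orthogonal projection of the target onto $\operatorname{span}(x_t,v)$. Hence

$$\rho_{t+1}=\rho_t\cos\omega,\qquad u_{t+1}=u_t\cos\omega-\frac{v^\perp}{\|v^\perp\|}\sin\omega,\tag{2}$$

and for $t\ge1$,

$$\beta_t=\frac{\rho_t\sin\omega\cos\omega}{\|v^\perp\|},\qquad \alpha_t=1-\beta_t\frac{\langle v,x_t\rangle}{\|x_t\|^2}.\tag{3}$$

Let $\Phi$ be a matrix with $J$ rows and independent $\mathcal N(0,1/J)$ entries, and write $\hat v=\Phi v$. A *projected* algorithm is run on $(\hat{\mathcal L}_n)$. We denote the error and the constant $\tau$ of these vectors by $\hat E$ and $\hat\tau$. Section 5 passes from Gaussian projections to the random features used in practice. Throughout, $M\ge2$ and

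$$N\to\infty,\qquad \log(JM)=o(\log N),\qquad \log N=o(J).\tag{4}$$

The last condition ensures that $\Phi$ preserves all inner products $\langle\ell_n,\ell_m\rangle$ up to $o(1)$. We set

$$c=\sqrt{2\log N/J},\qquad \kappa=M\log N/J=Mc^2/2.$$

"With high probability" (w.h.p.) means with probability tending to 1 over $\Phi$, and $C$ denotes absolute constants.

The closest earlier result is that of Campbell & Broderick (2019, §5), who bound the effect of the projection in terms of $\|w-1\|_1$. Later work also builds coresets on projections (Zhang et al., 2021), and Naik et al. (2022) remark that many features may be needed in high dimensions. The lower bounds of Campbell (2024) concern importance sampling and minimum coreset size, and do not involve projections.

In the sketching literature, about $M\log N$ rows are known to preserve all $M$-sparse combinations (Baraniuk et al., 2008), and to be necessary for nearly optimal sparse regression (Mai et al., 2023). Problems with an $\ell_1$ constraint can require far fewer rows (Pilanci & Wainwright, 2015). None of these results shows that a greedy method can do much worse than the empty coreset. Linear sketches also fail on inputs chosen adaptively (Hardt & Woodruff, 2013). In contrast, our data are chosen in advance, and the only adaptivity is GIGA's own.

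### 2.2 Overfitting the Projection

A standard union bound limits the damage that any sparse method can do.

**Proposition 2.1.** *If $M=o(J)$, then for any dataset, w.h.p. every $w$ with $\|w\|_0\le M$ satisfies $E(w)\le3e^{(1+o(1))\kappa}\hat E(w)$.*

*Proof.* On a fixed subspace of dimension $M+1$, the least singular value of $\Phi$ is below $1/T$ with probability at most $\big(eJ/((J-M)T)\big)^{J-M}$ (Halko et al., 2011, Proposition A.3). The vectors $\mathcal L(w)-\mathcal L$ lie in a union of at most $N^M$ such subspaces. Take $T=1.05\,eJN^{M/(J-M)}/(J-M)$, and use $\|\hat\ell\|=1+o(1)$. ∎

One might expect this gap to open only because $\hat E$ becomes small. The following heuristic suggests otherwise. Among $N$ unrelated vectors, the best has a spurious correlation of about $c$ with the projected residual. If all of them are tilted slightly against $\mathcal L$, GIGA still selects one, and then offsets the tilt by multiplying every earlier weight by $1+\Theta(c^2)$. This also multiplies the part of the error that the projection cannot see.

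There are two obstacles to repeating this step. GIGA prefers the least tilted vectors available. The tilt must also track $1/\rho_t$, which is random and unstable under the iteration. The next section overcomes both.

## 3. Geometric Divergence of GIGA

In this section we construct the hard datasets. In Section 3.1 we arrange the data in groups, linked by *keys* that steer GIGA from one group to the next. Section 3.2 introduces a guided run that is forced to follow the keys. Section 3.3 shows that competition between two kinds of groups keeps the tilt at the right level, and Section 3.4 shows that GIGA follows the guided run. Finally, Section 3.5 proves the main result.

**Theorem 3.1.** *Fix $0<a<1/4$, and let $1\le s\le1/c$. There is a dataset of $N$ vectors with $\sigma\le2s\|\mathcal L\|$ on which, w.h.p., projected GIGA satisfies*

$$\hat E(w_t)\le\frac{sc}{9}\,N^{-t/(2J)}\qquad\text{and}\qquad E(w_t)\ge\frac{sc}{11}\,N^{at/J}\qquad\text{for all }2\le t\le M.$$

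The theorem allows $M\gg J$. When $s=1$, the dataset has $\tau\ge1/2$, and projected FW has true error $O(M^{-1/2}+c)$ by Eq. (9) below. Taking $s=1/c$ and applying Proposition 2.1 gives the following.

**Corollary 3.2.** *Let $M=o(J)$. Projected GIGA has bounded relative error w.h.p. on all datasets if and only if $J=\Omega(M\log N)$. If $\kappa\to\infty$, its worst-case relative error lies between $e^{(1/4-o(1))\kappa}$ and $e^{(1+o(1))\kappa}$.*

Two ingredients have precedents. Drawing on a fresh group of Gaussian vectors at each step is the encoding scheme of Venkataramanan et al. (2014). Dictionaries that dictate the order of greedy selection appear in lower bounds for matching pursuit (Klusowski & Siegel, 2023).

### 3.1 The Dataset

Choose constants

$$0<p<\tfrac14,\qquad q=\tfrac23(1-p)>\tfrac12,\qquad \lambda>q^2,\qquad\text{with}\quad 2pq^3/\lambda>a.$$

This is possible because $2pq\to1/4$ as $p\to1/4$. Set $\eta=sc/10$ and $\gamma_j=(pc/\eta)e^{\lambda c^2j}$.

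Take an orthonormal basis consisting of vectors $\ell,\zeta,f,f'$, *keys* $k_{t,j}$ for $2\le t\le M$ and $0\le j\le M$, and *private vectors* $\xi$. For $2\le t<M$ and $0\le j<M$, create two groups of *relay vectors*:

$$\begin{aligned}
A_{t,j}&:\ \lfloor N/(4M^2)\rfloor\ \text{vectors}&&\xi+(k_{t,j}-k_{t+1,j+1})/\sqrt2-\gamma_j\ell,\\
B_{t,j}&:\ \lfloor N^{(1-p)^2}\rfloor\ \text{vectors}&&\xi+(k_{t,j}-k_{t+1,j})/\sqrt2 .
\end{aligned}$$

Each relay vector has its own private vector. We call its first key *incoming* and its second *outgoing*. Set $c_G=c$ for an $A$ group $G$, and $c_G=(1-p)c$ for a $B$ group.

Let $z\in\operatorname{span}(\ell,\zeta,k_{2,0})$ be a unit vector with $\langle z,\ell\rangle=\eta$ and $\langle z,k_{2,0}\rangle=qc/\sqrt2$. Add a first and a second pair of *anchors*,

$$\ell-\eta z\pm sf\qquad\text{and}\qquad\ell+\eta z\pm2sf'.$$

The four anchors average to $\ell$, and their average norm is less than $1.9s$.

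The iterates of GIGA depend only on the target and the directions of the data. We therefore analyze the vectors above with target $\ell$. To make $\ell$ their sum, divide the anchors by 4, multiply the relay vectors by a small constant, and subtract the sum of the scaled relay vectors from one anchor of the second pair. Split that anchor into equal pieces to obtain exactly $N$ vectors. We will show that it loses every selection strictly. A sufficiently small constant thus changes the run with probability $o(1)$, and gives $\sigma\le2s$.

### 3.2 The Guided Run

The *guided run* uses the updates (2) and (3) on the projected vectors, but restricts the selection. It first selects the better anchor of the first pair, then the other, and sets $j_2=0$. At time $t\ge2$, the *current key* is $k_{t,j_t}$, and the *candidates* are the vectors in $A_{t,j_t}\cup B_{t,j_t}$. The run selects the candidate with the largest score, whose outgoing key becomes current. Thus $j_t$ counts the selections from $A$ groups.

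For $t\ge2$, let $V_t=\operatorname{span}(x_t,u_t,\hat k_{t,j_t})$, and write $P_V$ for orthogonal projection onto $V$. Lemma 3.3 contains all the probability that we need. Its proof is in Appendix A.

**Lemma 3.3.** *W.h.p., the following hold for the guided run, uniformly in all indices.*

*(a) Basis vectors satisfy $\langle\hat y,\hat y'\rangle=\langle y,y'\rangle+O(c)$. The error is $o(c)$ if neither is private.*

*(b) For a candidate group $G$ at time $t$, let $U$ be the span of $x_t$, $u_t$ and its projected outgoing key. Over its private vectors, both $\max_\xi\langle\hat\xi,u_t\rangle$ and $\max_\xi\|P_U\hat\xi\|$ equal $c_G+o(c)$.*

*(c) Suppose $y$ does not occur in the first $t$ selected vectors. Then $|\langle\hat y,u_t\rangle|$ is at most $c+o(c)$ if $y$ is private, and is $o(c)$ if $y$ is a key or $f'$.*

*(d) If $2\le t\le t'\le M$ and the basis vector $y$ occurs in the $t$-th selected vector, then $|\langle\hat y,u_{t'}\rangle|\le\|P_{V_t}\hat y\|+o(c)$.*

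We work on this event for the rest of the section.

The vectors $\ell-\eta z$, $f$ and $z$ are orthogonal, and the first two span the first pair of anchors. By (a), the projection of $\hat z$ onto the span of the projected pair has norm $o(c)$. Since $\ell=(\ell-\eta z)+\eta z$, we obtain

$$\rho_2=(1+o(1))\eta,\qquad u_2=\hat z+o(c),\tag{5}$$

and the two anchors have total coefficient $1+o(1)$ in $x_2$. For all $t\ge2$ it follows that $\rho_t\le0.11$, and that $x_t=\hat\ell-\rho_tu_t$ has norm at least $0.99$.

### 3.3 Stabilizing the Tilt

Define the normalized tilt and key strength

$$p_t=\gamma_{j_t}\rho_t/c,\qquad q_t=\sqrt2\,\langle\hat k_{t,j_t},u_t\rangle/c.$$

**Lemma 3.4.** *Uniformly in $2\le t\le M$, we have $p_t=p+o(1)$ and $q_t=q+o(1)$. If the vector selected at time $t<M$ has group $G$ and private vector $\xi$, then*

$$\omega_t=\sqrt2\,qc+o(c),\qquad P_U\hat\xi=c_Gu_t+o(c).\tag{6}$$

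*Proof.* Fix a sufficiently small $\delta>0$. We show by induction that $|p_t-p|\le\delta$ and $|q_t-q|\le\delta$ for large $N$. Eq. (5) gives the case $t=2$.

Consider a candidate $v$ with private vector $\xi$, incoming key $k$ and outgoing key $k'$. By (a), (c) and the induction hypothesis, each of $\hat\xi,\hat k,\hat k'$ has inner product $O(c)$ with $u_t$ and $\hat\ell$, and hence with $x_t$. Since $\hat\ell^\perp=0$,

$$\hat v^\perp=\hat\xi+(\hat k-\hat k')/\sqrt2+O(c),\qquad\|\hat v^\perp\|=\sqrt2+O(c).\tag{7}$$

Moreover $\langle\hat\ell,u_t\rangle=\rho_t$ and $\langle\hat k',u_t\rangle=o(c)$. By (b), the best scores in the $A$ and $B$ groups are therefore

$$\frac c{\sqrt2}\Big(1-p_t+\frac{q_t}2\Big)+o(c)\qquad\text{and}\qquad\frac c{\sqrt2}\Big(1-p+\frac{q_t}2\Big)+o(c).$$

Put $m_t=1-\min\{p_t,p\}+q_t/2$. Then $\omega_t=cm_t/\sqrt2+o(c)$. Since $1-p+q/2=2q$, we also have $|m_t-2q|\le3\delta/2$.

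For the outgoing key of the winner, (2) and (7) give $\langle\hat k',u_{t+1}\rangle=\omega_t/2+o(c)$. Thus $q_{t+1}=m_t/2+o(1)$, and $|q_{t+1}-q|\le3\delta/4+o(1)\le\delta$.

For the tilt, (2) gives

$$\log\frac{p_{t+1}}{p_t}=c^2\Big(\lambda\,\mathbb 1[A\text{ wins}]-\frac{m_t^2}4+o(1)\Big).$$

Because $\lambda>q^2$ and $\delta$ is small, $p_t$ increases when $A$ wins and decreases when $B$ wins, by $O(c^2)$ in both cases. Comparing the two scores, $A$ wins if $p_t\le p-\delta/2$, and $B$ wins if $p_t\ge p+\delta/2$. Hence $|p_{t+1}-p|\le\delta$, which completes the induction.

As $\delta$ was arbitrary, the claims about $p_t$, $q_t$ and $\omega_t$ follow. The winner is best in its group, so $\langle\hat\xi,u_t\rangle=c_G+o(c)$. Combined with $\|P_U\hat\xi\|\le c_G+o(c)$, this gives the last claim. ∎

### 3.4 Greedy Selection

**Lemma 3.5.** *Projected GIGA coincides with the guided run for $M$ iterations, and each selection is a strict maximum.*

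*Proof.* At time 0, (a) and (c) show that the first pair of anchors has score at least $(0.99-o(1))/s$, and the second pair at most $0.51/s$. Every relay vector has score at most $(c+o(c))/\sqrt2\le0.71/s$. So an anchor of the first pair wins. Its score is at most $1+o(1)$, so $\rho_1\ge0.7$.

At time 1, both $x_1$ and $u_1$ lie in $\Phi\operatorname{span}(\ell,z,f)$. By (a), the relay vectors have score at most $O(c)$ and the second pair has score less than 1. Any of these would leave a residual of at least $0.49$. The remaining anchor leaves at most $0.11$, so it wins.

For later times, we first control the basis vectors that have already been used. Suppose the vector selected at time $t\ge2$ has private vector $\xi$ and keys $k,k'$. By (2), (6) and (7),

$$\langle\hat k,u_{t+1}\rangle=\frac{qc}{\sqrt2}-\frac{\omega_t}2+o(c)=o(c),\qquad\langle\hat\xi,u_{t+1}\rangle=c_G-qc+o(c)\in[0,c/2].$$

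By (a), $\hat k$ has inner product $o(c)$ with $\hat\ell$ and $\hat k'$. By (6), $\langle\hat\xi,\hat k'\rangle=o(c)$ and $\langle\hat\xi,\hat\ell\rangle=c_G\rho_t+o(c)$, so $|\langle\hat\xi,x_{t+1}\rangle|\le c/5$. The spanning vectors $x_{t+1}/\|x_{t+1}\|$, $u_{t+1}$ and $\hat k'$ of $V_{t+1}$ are orthonormal up to $O(c)$. Therefore

$$\|P_{V_{t+1}}\hat k\|=o(c),\qquad\|P_{V_{t+1}}\hat\xi\|\le c.$$

Likewise $\|P_{V_2}\hat f\|=o(c)$, since $\hat f\perp u_2$. Parts (c) and (d) now give, at every time $t\ge2$,

$$|\langle\hat y,u_t\rangle|\le\begin{cases}c+o(c)&\text{if $y$ is private},\\ o(c)&\text{if $y$ is $f$, $f'$, or a key that is not current.}\end{cases}\tag{8}$$

In particular, (7) holds for every relay vector. For a relay vector that is not a candidate, the incoming key is not current. Its outgoing key contributes at most $o(c)$ to $\langle\hat v,u_t\rangle$, because it enters with a minus sign and $q_t>0$. Its tilt contributes a nonpositive amount. By (8), its score is at most $c/\sqrt2+o(c)$.

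For an anchor, $\langle\hat v,u_t\rangle\le\rho_t+\eta\|\hat z\|+o(sc)\le(0.2+o(1))sc$, and $\|\hat v^\perp\|\ge(1-o(1))s$. Its score is thus at most $0.2c+o(c)$.

The best candidate has score $\sqrt2\,qc+o(c)$. This exceeds both bounds because $q>1/2$. ∎

### 3.5 Growth of the True Error

*Proof of Theorem 3.1.* By Lemma 3.5 it suffices to consider the guided run. Eqs. (2) and (6) give

$$\log(\rho_2/\rho_t)=(q^2+o(1))c^2(t-2).$$

Since $q^2>1/4$, this and (5) yield the bound on $\hat E(w_t)=\rho_t/\|\hat\ell\|$.

Next we bound the scale factors. Write the vector selected at time $t\ge2$ as $h-\gamma\ell$, where $h=\xi+(k-k')/\sqrt2$ and $\gamma\in\{\gamma_{j_t},0\}$. Since $\langle\hat\ell,x_t\rangle=\|x_t\|^2$, Eq. (3) gives

$$\beta_t=(q+o(1))c\rho_t,\qquad\alpha_t=1+\beta_t\gamma-\beta_t\langle\hat h,x_t\rangle/\|x_t\|^2.$$

Both $\langle\hat\xi,x_t\rangle$ and $\langle\hat k',x_t\rangle$ are $o(c)$, and $\langle\hat k,x_t\rangle=o(c)-\rho_tq_tc/\sqrt2$. Hence $\langle\hat h,x_t\rangle\le o(c)$, and

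$$\log\alpha_t\ge pqc^2\,\mathbb 1[A\text{ wins}]-o(c^2).$$

The stability of the tilt determines how often $A$ wins:

$$\lambda c^2j_t=\log(p_t/p_2)+\log(\rho_2/\rho_t)=(q^2+o(1))c^2t+o(1).$$

Consequently,

$$\sum_{i=2}^{t-1}\log\alpha_i\ge\Big(\frac{pq^3}\lambda-o(1)\Big)c^2t-o(1)\ge\frac{at\log N}J-o(1).$$

Finally, return to the unprojected space. The target, and all selected vectors other than the first pair of anchors, are orthogonal to $\zeta$. The total coefficient of that pair is $(1+o(1))\prod_{i=2}^{t-1}\alpha_i$. Therefore

$$E(w_t)\ge|\langle\mathcal L(w_t)-\ell,\zeta\rangle|=(1+o(1))\,\eta\,|\langle z,\zeta\rangle|\prod_{i=2}^{t-1}\alpha_i,$$

and $|\langle z,\zeta\rangle|\ge0.99$ completes the proof. ∎

## 4. The Best Possible Guarantee

In this section we determine how much of the divergence can be avoided. Define *capped GIGA* on the normalized vectors by $x_0=0$ and $x_{t+1}=\alpha x_t+\beta\ell_n$, where $(n,\alpha,\beta)$ minimizes

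$$\|\ell-\alpha x_t-\beta\ell_n\|\quad\text{subject to}\quad\beta\ge0,\quad0\le\alpha\le1+(t+1)^{-2}.$$

Without the upper limit on $\alpha$, this is GIGA. Each iteration solves one two-variable problem per data point, so the order of the cost is unchanged.

**Theorem 4.1.** *Capped GIGA satisfies (1) on every input. For every dataset, its projected version satisfies, w.h.p.,*

$$E(w_M)\le\min\Big\{1+C\sqrt\kappa,\ \ \frac C\tau\big(M^{-1/2}+c\log M\big)\Big\}.$$

**Theorem 4.2.** *Fix $K,R\ge1$, and let $M=o(J)$. Consider any algorithm that, on every input, returns $w\ge0$ with $\|w\|_0\le M$ and relative error at most $K/(\tau\sqrt M)$.*

*(i) If $\kappa\ge CK^2R^2$, there is a dataset on which its projected version has $E(w)>R$ w.h.p.*

*(ii) If $\kappa\ge CK^2R^4$, the dataset can be chosen so that all $\langle\mathcal L_n,\mathcal L\rangle$ are equal.*

### 4.1 Capped Scaling

We use the matrix deviation inequality (Liaw et al., 2017). For a subset $T$ of the unit ball and a standard Gaussian vector $g$, with probability at least $1-2e^{-u^2}$,

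$$\sup_{v\in T}\big|\|\hat v\|-\|v\|\big|\le C\big(\mathbb E\sup_{v\in T}\langle g,v\rangle+u\big)/\sqrt J .$$

Take $T=\operatorname{conv}(\pm\ell,\pm\ell_1,\dots,\pm\ell_N)$ and $u=\sqrt{\log N}$. Then w.h.p. all data norms are preserved up to a factor $1\pm Cc$, so $\hat\tau\ge\tau/2$. By homogeneity, all $w\ge0$ satisfy

$$E(w)\le(1+Cc)\hat E(w)+Cc\Big(1+\sum_nw_n\frac{\|\hat{\mathcal L}_n\|}{\|\hat{\mathcal L}\|}\Big).\tag{9}$$

*Proof of Theorem 4.1.* Let $\rho_t=\|\ell-x_t\|$. This is nonincreasing, so $\rho_t\le1$ and $\|x_t\|\le2$.

First compare with the relaxed greedy step $\alpha=t/(t+1)$ of Barron et al. (2008). Put $y=t(\ell-x_t)+\ell$ and $m=\max\{0,\max_n\langle y,\ell_n\rangle\}$. Then $\langle y,\ell\rangle\le m/\tau$, and

$$(t+1)^2\rho_{t+1}^2\le\|y\|^2-m^2\le t^2\rho_t^2+2m/\tau-m^2\le t^2\rho_t^2+\tau^{-2}.$$

Thus $\rho_t\le1/(\tau\sqrt t)$.

Next compare with an FW step, following Guélat & Marcotte (1986). The convex hull of $0$ and the points $2\sigma\ell_n/\|\mathcal L\|$ contains a ball of some radius $d>0$ around $\ell$ within the span of the data. Some vertex $v$ therefore satisfies $\langle\ell-x_t,v-x_t\rangle\ge d\rho_t$. With $B=2+2\sigma/\|\mathcal L\|$, moving a fraction $d\rho_t/B^2$ of the way to $v$ is feasible. It gives $\rho_{t+1}^2\le(1-d^2/B^2)\rho_t^2$.

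We may assume that no $\ell_n$ equals $\ell$, since otherwise $\rho_1=0$. An uncapped step then selects a vector that is not parallel to $\ell$, and moves $x_t$ by at most $2\rho_t$. Hence it has $|\alpha-1|=O(\rho_t)$, with a constant depending on the data. By the geometric decay just proved, this step is feasible for all large $t$. Lemma 3.6 of Campbell & Broderick (2018) now gives the second part of (1).

It remains to bound the total coefficient $W_t$. Let $\Delta_t=\|x_{t+1}-x_t\|$. We have $W_{t+1}=\alpha W_t+\beta$ and $\beta\le\Delta_t+2|1-\alpha|$, so

$$W_{t+1}\le\big(1+2(t+1)^{-2}\big)\max\{W_t,2\}+\Delta_t.$$

Thus $W_M\le C(1+\sum_{t<M}\Delta_t)$. Since $x_{t+1}$ is the projection of $\ell$ onto a convex set containing $x_t$, we have $\Delta_t^2\le\rho_t^2-\rho_{t+1}^2$. Cauchy–Schwarz, applied to the whole sum and to dyadic blocks, gives

$$\sum_{t<M}\Delta_t\le\min\big\{\sqrt M,\ 1+\tau^{-1}\lceil\log_2M\rceil\big\}.$$

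Apply these bounds to the projected vectors and substitute into (9). ∎

### 4.2 A Lower Bound for All Algorithms

The convex hull of many Gaussian vectors contains a ball (Gluskin, 1989). We shift the vectors so that this ball only just contains the origin. The projected problem can then be solved, but only with large weights.

*Proof of Theorem 4.2.* Let $\delta=1/(10R)$, and let $\ell$ be a unit vector. For (i), set $g=-\ell$, $\delta'=1$ and $\psi_0=\ell$. For (ii), take a unit vector $g\perp\ell$, and set $\delta'=\delta$ and $\psi_0=\delta\ell-g$. With $\gamma=c(1-\delta\delta')$, both cases satisfy

$$\langle\psi_0,\ell\rangle=\delta',\qquad c\|\psi_0\|+\gamma\langle\psi_0,g\rangle\le\tfrac32c\delta\delta',\qquad\big\|\tfrac12c\delta\ell-\gamma g\big\|\le c\big(1-\tfrac12\delta\delta'\big).\tag{10}$$

Take orthonormal vectors $\xi_1,\dots,\xi_{N-M-1},e_0,\dots,e_M$, all orthogonal to $\ell$ and $g$. Let $\bar e$ be the mean of the $e_j$, and let $Z$ be their span. Put $y_i=\xi_i+\gamma g$ and $\bar y=\sum_iy_i/(M+1)$. The data are

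$$y_i+N^{-4}\ell\qquad\text{and}\qquad N^4(e_j-\bar e)-\bar y+N^{-4}\ell .$$

They sum to $N^{-3}\ell$, and in case (ii) all have the same inner product with $\ell$.

We first bound $\hat\tau$. For fixed $0<\delta_0<1$ and a fixed unit vector $u$, Gaussian tails give

$$\mathbb P\big(\max_i\langle\hat\xi_i,u\rangle\le(1-\delta_0)c\big)\le\exp(-N^{\delta_0})$$

for large $N$. The sphere has a $1/J$-net of size at most $(3J)^J=\exp(N^{o(1)})$, and w.h.p. all $\|\hat\xi_i\|=1+o(1)$. Hence w.h.p. $\operatorname{conv}(\hat\xi_i)$ contains the centered ball of radius $(1-o(1))c$. By (10), $\frac12c\delta\hat\ell\in\operatorname{conv}(\hat y_i)$, and so $\hat\tau\ge c\delta/3$. The assumption on $\kappa$ now forces

$$\hat E(w)\le\frac{3K}{\delta\sqrt{2\kappa}}\le\frac{\delta'}4 .$$

Suppose also that $E(w)\le R$. Write $v=N^3\mathcal L(w)$, so that $\|v-\ell\|\le R$. Let $b_i$ and $b'_j$ be the coefficients of the two families in $v$, with totals $W$ and $W'$. Some $b'_j$ vanishes because $\|w\|_0\le M$. The corresponding $e_j$ coordinate of $v$ gives $W'\le R(M+1)N^{-4}$. The $\xi_i$ coordinates then give $W\le2NR$. Therefore

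$$v=\sum_ib_iy_i+v_Z+v_0,\qquad v_Z\in Z,\quad v_0\in\operatorname{span}(\bar y,\ell),\quad\|v_0\|=o(1).\tag{11}$$

Since $v_0$ lies in a fixed plane, w.h.p. $\|\hat v_0\|=o(1)$ as well.

Let $\psi$ be the component of $\hat\psi_0$ orthogonal to $\Phi Z$. Because $M=o(J)$, w.h.p. $\|\psi\|$, $\langle\psi,\hat\ell\rangle$ and $\langle\psi,\hat g\rangle$ are within $o(1)$ of $\|\psi_0\|$, $\langle\psi_0,\ell\rangle$ and $\langle\psi_0,g\rangle$. Moreover $\psi$ is independent of the $\hat\xi_i$, so w.h.p. $\max_i\langle\psi,\hat\xi_i\rangle\le(c+o(c))\|\psi\|$. By (10), $\langle\psi,\hat y_i\rangle\le2c\delta\delta'$ for all $i$. Then (11) gives

$$0.7\,\delta'\le\langle\psi,\hat\ell\rangle-\|\psi\|\,\|\hat v-\hat\ell\|\le\langle\psi,\hat v\rangle\le2c\delta\delta'W+o(1).$$

Thus $W\ge1/(4c\delta)$. But then $E(w)\ge\langle v-\ell,g\rangle\ge\gamma W-o(1)>2R$, a contradiction. ∎

## 5. Gaussian Mean Inference

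In this section we realize the examples with the weighted Fisher inner product and the random features of Campbell & Broderick (2019). Let $Y_n\sim\mathcal N(\theta,I_D)$, with prior $\mathcal N(0,I_D)$ and weighting distribution $\hat\pi=\mathcal N(0,\varsigma^2I_D)$. The inner product is

$$\langle\mathcal L_n,\mathcal L_m\rangle=\langle Y_n,Y_m\rangle+D\varsigma^2.$$

Each feature is $\sqrt{D/J}\,(Y_{nd}-\theta_d)$, for an independent uniform coordinate $d$ and draw $\theta\sim\hat\pi$.

Given vectors $v_n$, set $Y_{nd}=\langle v_n,\chi_d\rangle$. Choose $\chi_1,\dots,\chi_D$ with identity second moment, and with empirical distribution converging to the standard Gaussian as $D\to\infty$. Up to the common factor $\sqrt D$, the log-likelihoods are isometric to $(v_n,\varsigma)$. Their features are $\Phi_D(v_n,\varsigma)$, for a random matrix $\Phi_D$ that converges in law to $\Phi$.

For Theorem 4.2(ii), let $v_n$ be the components of the data orthogonal to $\ell$, scaled so that the common $\ell$ component becomes $\varsigma=(N+1)^{-1/2}$. Then $\sum_nY_n=0$, so $\hat\pi$ is the *exact posterior*. The proof uses only conditions on $\Phi$ that can be taken to be open, so the portmanteau theorem transfers it to $\Phi_D$ for large $D$. Thus, for $M=o(J)$, every algorithm with GIGA's guarantee needs $J=\Omega(M\log N)$ even in this model with this weighting.

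For Theorem 3.1, take $\hat\pi$ to be the prior, and let $v_n$ be $T$ times the vectors of Section 3.1. By Lemma 3.5 all selections are strict, so the output is locally continuous in the projection and in $1/T$. Both bounds in the theorem hold with slack, and therefore persist for sufficiently large $D$ and $T$.

## 6. Conclusion

This paper showed that optimal scaling, which protects GIGA when inner products are exact, can make it diverge geometrically under random projection. Bounded relative error requires a projection dimension of order $M\log N$, for GIGA and for every algorithm with its convergence guarantee. Below this dimension, a cap on the scale factor attains the best possible dependence on $M\log N/J$.

These results are asymptotic and worst-case, and do not imply divergence on any particular benchmark. They leave open the exact constant between $1/4$ and $1$ in Corollary 3.2, and whether the growth can be exponential in Gaussian mean inference with exact posterior weighting.

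## A. Technical Results and Proofs

*Proof of Lemma 3.3.* The projected basis vectors are independent $\mathcal N(0,I/J)$ vectors. At most $N$ are private, and $O(M^2)=N^{o(1)}$ are not. It suffices to prove each $o(c)$ bound with $\delta c$ in its place, for an arbitrary small fixed $\delta>0$.

(a) By Bernstein's inequality, each inner product deviates from its mean by more than $r\le1$ with probability at most $2e^{-Jr^2/C}$. Take a union bound over all pairs with $r$ a large multiple of $c$, and over the nonprivate pairs with $r=\delta c$.

(b) The private vectors of the groups with time index $t$ are independent of all keys and of the guided run up to time $t$. Condition on these. The candidate group has $|G|=N^{(c_G/c)^2+o(1)}$ members, and $\dim U\le3$. Gaussian tail bounds show that the events

$$\max_\xi\langle\hat\xi,u_t\rangle<c_G-\delta c\qquad\text{and}\qquad\max_\xi\|P_U\hat\xi\|>c_G+\delta c$$

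each have probability $N^{-\Omega(1)}$. Take a union bound over the at most $2M$ candidate groups, and note that $\langle\hat\xi,u_t\rangle\le\|P_U\hat\xi\|$.

(c) The guided run does not depend on $\hat f'$. The key $k_{2,0}$ is unused only at time 0, where (a) applies. For any other key or private vector $y$, delete all relay vectors that have $y$ as their private vector or outgoing key. A candidate always remains, since the two candidate groups have different outgoing keys.

The modified guided run is independent of $\hat y$. Its residual direction at each time therefore has a $\mathcal N(0,1/J)$ inner product with $\hat y$. If $y$ does not occur in the first $t$ selected vectors, the two runs agree through time $t$. A union bound over the $N^{1+o(1)}$ pairs $(y,t)$ with $y$ private gives the bound $(1+\delta)c$. A union bound over the remaining $N^{o(1)}$ pairs gives $\delta c$.

(d) Condition on the projections of $\ell,\zeta,f,f'$, of the keys with time index at most $t$, and of the private vectors with time index less than $t$. This fixes the run through time $t$, the space $V_t$, and $\hat y$.

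The rest of the run is a function of $j_t$, the vectors $x_t,\hat\ell,\hat k_{t,j_t}\in V_t$, and the remaining independent Gaussian vectors. This function commutes with orthogonal transformations. Hence the conditional law of $u_{t'}$ is invariant under all orthogonal transformations that fix $V_t$ pointwise, and its component in $V_t^\perp$ has a uniformly distributed direction. Concentration on the sphere gives

$$\mathbb P\big(|\langle\hat y-P_{V_t}\hat y,\,u_{t'}\rangle|>\delta c\,\|\hat y\|\big)\le2e^{-(J-3)\delta^2c^2/2}=N^{-\Omega(1)}.$$

Each selected vector involves at most four basis vectors, so there are $O(M^2)$ triples $(t,t',y)$. A union bound, together with $\|\hat y\|=1+o(1)$ from (a), completes the proof. ∎
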